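# Rate-Distance Trade-offs for Homopolymer-Free List-Decodable Insertion-Deletion Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A word is homopolymer-free if no two adjacent symbols are equal. Without noise, this constraint costs a $q$-ary code exactly one letter of its alphabet. We ask whether the same holds for list-decoding from adversarial insertions and deletions, for every fixed $q\ge3$.

For a $\gamma$ fraction of insertions and no deletions, the best homopolymer-free rate equals the known outer bound for $(q-1)$-ary codes when $\gamma\le\frac{q-2}{3q-2}$. From there until that bound vanishes, it is strictly smaller. At a small distance $\varepsilon$ past the threshold, the gap is $\exp(-\Theta(\varepsilon^{-1/2}))$. For mixtures of insertions and deletions, we determine exactly which error rates allow a positive rate. This region is incomparable with the one for $(q-1)$-ary codes. Our codes are random, not explicit.

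## 1 Introduction

DNA storage is a main motivation for codes against insertions and deletions. Since repeated bases, or *homopolymers*, are hard to read, some storage systems forbid them altogether [G+13]. We call a word over $\mathbb Z_q$ *proper* if it has no two equal adjacent symbols.

A code of length $n$ is $(\gamma,\delta,L)$-list-decodable if no word can be reached from more than $L$ codewords by at most $\gamma n$ insertions and at most $\delta n$ deletions. A family of codes $C_n$ is $(\gamma,\delta)$-list-decodable if this holds with $L$ polynomial in $n$. To compare alphabets, we measure its rate in nats, as $\lim\frac1n\ln|C_n|$. Let $R_q(\gamma,\delta)$ be the supremum of the rates of such families with proper codewords. The received word need not be proper.

Haeupler and Shahrasbi [HS22] bound the corresponding surface for unconstrained codes. Their adversary uses deletions to reduce the alphabet to some size $Q$. They then apply the insertion-only outer bound of [HSS18],
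$$U_Q(\gamma)=(1+\gamma)\ln\frac{Q}{1+\gamma}-\gamma\ln\frac{Q-1}{\gamma},\qquad 0<\gamma<Q-1 .$$

Forbidding homopolymers looks like an alphabet reduction performed by the encoder, because the consecutive differences of a proper word form an arbitrary $(q-1)$-ary word. This suggests a question:

> *Do proper $q$-ary codes have the rate-distance trade-off of an alphabet with $q-1$ letters?*

Taking differences does not answer it. An insertion replaces one difference by two others, so it acts as an insertion together with a substitution.

### 1.1 Our Results

We answer the question on two cuts of the surface. On the insertion-only cut, the answer changes at a sharp threshold.

**Theorem 1.1.** *Fix $q\ge3$ and let $\gamma^*=\frac{q-2}{3q-2}$.*

1. *For $0<\gamma\le\gamma^*$, we have $R_q(\gamma,0)=U_{q-1}(\gamma)$. Rates within $\varepsilon$ of this value are achievable with list size $O_q(1/\varepsilon)$.*
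2. *For $\gamma^*<\gamma<q-2$, we have $R_q(\gamma,0)<U_{q-1}(\gamma)$.*
3. *As $\gamma$ decreases to $\gamma^*$,*
$$U_{q-1}(\gamma)-R_q(\gamma,0)=\exp\left(-\Theta_q\big((\gamma-\gamma^*)^{-1/2}\big)\right).$$

So the capacity is not analytic at $\gamma^*$, although it agrees there with an analytic function to every order. For the DNA alphabet, $\gamma^*=1/5$.

We determine the zero-rate cut completely. For $1\le k\le q$, define the following points of the $(\gamma,\delta)$-plane:
$$\mathbf a_k=\left(\frac{k(k-1)(k-2)}{2q(q-1)},\;1-\frac{k(k-1)}{q(q-1)}\right),\qquad \mathbf b_k=\left(\frac{k(k-1)(2q-k-2)}{2q(q-1)},\;1-\frac kq\right).$$
Let $\mathcal K_q$ be the set of points that are coordinatewise at least some convex combination of these.

**Theorem 1.2.** *For $q\ge3$, $\gamma\ge0$ and $0\le\delta\le1$, we have $R_q(\gamma,\delta)>0$ if and only if $(\gamma,\delta)\notin\mathcal K_q$.*

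For $q=3$ the condition is $4\gamma+3\delta<2$. For $q=4$ it is that $\gamma+\delta<\frac34$ or $2\gamma+3\delta<2$.

In general the region meets the axes at $\gamma=\frac q2-1$ and $\delta=1-\frac1q$. For $(q-1)$-ary codes these values are $q-2$ and $1-\frac1{q-1}$ [GHS20]. Proper codes therefore tolerate half as many insertions, but more deletions.

We do not determine $R_q(\gamma,0)$ for $\gamma^*<\gamma<\frac q2-1$, or the positive values of $R_q$ when $\delta>0$.

### 1.2 Related Work

To our knowledge, $R_q$ has not been studied before.

#### 1.2.1 Rate bounds for unconstrained codes

The bound $U_Q$ comes from averaging over a random received word [HSS18]. Con, Doron and Ribeiro [CDR26] proved it tight for $Q=2$, by sampling codewords from a Markov chain that favors long runs. Hence Theorem 1.1 says that proper ternary codes and unconstrained binary codes have the same insertion capacity up to $\gamma=1/7$, and different capacities for $1/7<\gamma<1$.

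From [CDR26] we take the idea of tuning the codeword distribution so that an exponential moment does not depend on the received word. Runs are unavailable to us, so we need a different distribution. The threshold $\gamma^*$ is where its probabilities start to become negative.

#### 1.2.2 Error resilience

Guruswami, Haeupler and Shahrasbi [GHS20] found the zero-rate region of unconstrained codes. Section 3.3 adapts their notion of advantage and their martingale analysis of the multiscale words of Bukh and Ma [BM14]. Our adversary combines alphabet reduction with an observation of Makarychev, Rácz, Rashtchian and Yekhanin [MRRY21]: a proper word embeds cheaply into either a cyclic word or its reverse.

#### 1.2.3 The subsequence order on proper words

This order is the Bruhat order of a universal Coxeter group [BW83]. Lemma 2.3 is a standard 0-Hecke algebra identity, together with the Möbius inversion that goes back to Verma [Ver71]. We include its short proof.

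## 2 Outer Bounds

### 2.1 Outer Bounds from Alphabet Reduction

**Theorem 2.1.** *If $(\gamma,\delta)\in\mathcal K_q$, the adversary can map all proper words of length $n$ into a set of $e^{o(n)}$ words. In particular, $R_q(\gamma,\delta)=0$.*

*Proof.* Take a proper word of length $N$. Choose a uniformly random set $S$ of $k$ letters and a uniformly random cyclic order on $S$. Let $P$ count the adjacent pairs of symbols that both lie in $S$, so that $\mathbb EP=(N-1)\frac{k(k-1)}{q(q-1)}$.

Delete all symbols outside $S$. What remains has expected length $Nk/q$ and at least $P$ changes of letter. Use insertions to turn it greedily into a prefix of the periodic word given by the cyclic order. A change of letter costs $k/2-1$ insertions on average, and any other symbol costs at most $k-1$. The expected numbers of insertions and deletions are thus at most $N\mathbf b_k+O(1)$.

Alternatively, before inserting, collapse every run to one symbol and keep only the first $P$ symbols. The expectations are then at most $N\mathbf a_k+O(1)$.

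Now split the codeword into about $\sqrt n$ pieces of length about $\sqrt n$. On each piece, independently choose one of these strategies according to a convex combination dominated by $(\gamma,\delta)$. There are $n^{O(\sqrt n)}$ possible outputs. By Chebyshev's inequality, every codeword has an outcome that exceeds the budgets by only $o(n)$. Omitting the excess errors changes the output by $o(n)$ edits, which multiplies the number of outputs by $e^{o(n)}$. ∎

Time sharing, as in [HS22], extends any insertion-only bound to mixed errors.

**Corollary 2.2.** *For $(\gamma_0,\delta_0)\in\mathcal K_q$, $\gamma_1\ge0$ and $0<\alpha<1$,*
$$R_q\big(\alpha\gamma_1+(1-\alpha)\gamma_0,\,(1-\alpha)\delta_0\big)\le\alpha R_q(\gamma_1,0).$$

*Proof.* Apply Theorem 2.1 to the last $(1-\alpha)n$ symbols, and keep the codewords with the most frequent output. Their prefixes of length $\alpha n$ form a $(\gamma_1,0,L)$-list-decodable code, and each prefix occurs at most $L$ times. ∎

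### 2.2 Signed Weights on Proper Words

For the insertion-only results, fix $0<\gamma<q-2$ and put
$$Q=q-1,\qquad s=\frac{(Q-1)(1+\gamma)}{Q\gamma}>1,\qquad z=Qs-Q+1=\frac{Q-1}\gamma .$$
Then $s$ decreases in $\gamma$ with nonzero derivative, $s=4$ exactly at $\gamma^*$, and
$$U_Q(\gamma)=\ln z-(1+\gamma)\ln s.\tag{1}$$

Write $u\preceq y$ if $u$ is a subsequence of $y$. Sums over $u\preceq y$ range over distinct *proper* words $u$, including the empty word.

**Lemma 2.3.** *Let $P_a$, $a\in\mathbb Z_q$, be idempotent linear maps, and let $T_a=P_a-\mathrm{Id}$. For a word $y=y_1\cdots y_m$, put $P_y=P_{y_m}\cdots P_{y_1}$, and define $T_y$ likewise. Then*
$$P_y=\sum_{u\preceq y}T_u.\tag{2}$$
*Moreover, let $u,c$ be proper, let $\ell=|c|$, and let $c_D$ denote the restriction of $c$ to the positions in $D$. Then*
$$\sum_{D\subseteq[\ell]}(-1)^{\ell-|D|}\,\mathbb 1[u\preceq c_D]=\mathbb 1[u=c].\tag{3}$$

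*Proof.* Since $P_aT_a=0$, the product $P_aT_u$ is $0$ if $u$ ends in $a$, and $T_u+T_{ua}$ otherwise. The proper subsequences of $ya$ are exactly the words $u$ and $ua$, where $u\preceq y$ is proper and does not end in $a$. This gives (2) by induction.

For (3), take the vector space with a basis vector $[u]$ for each proper word. Let $P_a[u]$ be $0$ if $u$ ends in $a$, and $[u]+[ua]$ otherwise. These maps are idempotent, and $T_u[\varnothing]=[u]$ for proper $u$. Expand $T_c=\sum_D(-1)^{\ell-|D|}P_{c_D}$, apply (2), and evaluate at $[\varnothing]$. ∎

From now on, the maps act on $\mathbb R^q$ by
$$P_a\mathbf e_a=\mathbf e_a,\qquad P_a\mathbf e_b=s\,\mathbf e_a\quad(b\ne a).$$
The *weight* of a proper word $u$ is $w(u)=\mathbf 1^\top T_u\mathbf e_0$.

Call a proper word *rooted* if it does not begin with $0$. Other proper words have weight zero, since $T_0\mathbf e_0=0$. For any word $y$, let $\bar y$ be obtained by collapsing the runs of $0y$ and removing the initial $0$. The words $y$ and $\bar y$ have the same rooted subsequences, and (2) gives
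$$\sum_{u\preceq y}w(u)=s^{|\bar y|}\le s^{|y|}.\tag{4}$$

To compute weights, fix a rooted word $u$. Put $u_0=0$, $\mathbf v_j=T_{u_1\cdots u_j}\mathbf e_0$ and $w_j=\mathbf 1^\top\mathbf v_j$. The map $T_a$ replaces coordinate $a$ by $s$ times the sum of the other coordinates, and negates the others. Hence
$$w_j=(s-1)\big(w_{j-1}-\mathbf v_{j-1}(u_j)\big),\qquad \mathbf v_j(u_j)=\tfrac s{s-1}w_j\qquad(j\ge1).$$
Set $s_0=s-1$, and $s_p=s$ for $p\ge1$. If the letter $a$ last occurs in $u_0\cdots u_j$ at position $p$, then
$$\mathbf v_j(a)=(-1)^{j-p}\frac{s_p}{s-1}\,w_p,\tag{5}$$
and $\mathbf v_j(a)=0$ if $a$ does not occur. Let the *gap* $g$ at position $j$ be the distance back to the previous occurrence of $u_j$. Then
$$w_j=(s-1)w_{j-1}+(-1)^{g}s_{j-g}\,w_{j-g}.\tag{6}$$
The last term is absent if there is no previous occurrence.

**Lemma 2.4.** *Let $1<s<4$, and write $s=4\cos^2\theta$ with $0<\theta<\pi/3$. Some rooted word $c$ of length $\ell\le\frac{5\pi}{3\theta}$ has $w(c)\le-(s-1)$.*

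*Proof.* Along the word $120120\cdots$, equation (6) gives
$$w_1=s-1,\qquad w_2=(s-1)^2,\qquad w_3=s(s-1)(s-2),$$
and $w_j=(s-1)w_{j-1}-sw_{j-3}$ for $j\ge4$. By induction, $w_j=s(w_{j-1}-w_{j-2})$ for $j\ge3$. The characteristic roots are $\sqrt s\,e^{\pm i\theta}$, so
$$w_j=(s-1)\,s^{j/2-1}\,\frac{\sin((j+1)\theta)}{\sin\theta}\qquad(j\ge1).$$
Choose $\ell$ with $(\ell+1)\theta\in[\frac{4\pi}3,\frac{5\pi}3]$. Then $\ell\ge2$, and the ratio of sines is at most $-1$. ∎

### 2.3 Stronger Bounds from Negative Weights

We now average over a random proper received word. A word of negative weight yields a statistic that separates this random word from the typical supersequences of *every* codeword. The average can then be restricted to an exponentially smaller set.

**Theorem 2.5.** *For $0<\gamma<q-2$, we have $R_q(\gamma,0)\le U_Q(\gamma)$. If also $\gamma>\gamma^*$ and $\ell$ is as in Lemma 2.4, then*
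$$R_q(\gamma,0)\le U_Q(\gamma)-\frac{(s-1)^2}{8\ell\,(2Qs)^{2\ell}}.$$

*Proof.* Let $C$ be a proper $(\gamma,0,L)$-list-decodable code of length $n$. After renaming letters and discarding at most a $1/q$ fraction of $C$, all codewords are rooted. Extend each one to an infinite proper word. For such a word $x$, let $\nu(x,y)$ be the length of the longest prefix of $x$ that is a subsequence of $y$.

Let $Y$ be a rooted word of length $m=n+\lfloor\gamma n\rfloor$, with $Y_0=0$, and embed $x$ greedily into $Y$. Since $x$ is rooted, the letter of $x$ being sought always differs from the last letter read. We use two distributions on $Y$:

- Under $\mathbb P$, each next letter is uniform among the $Q$ permitted letters.
- Under $\mathbb P_x$, it is the sought letter with probability $\frac z{Qs}=\frac1{1+\gamma}$, and each other permitted letter with probability $\frac1{Qs}$.

For every rooted $y$ of length at most $m$,
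$$\mathbb P[Y\text{ begins with }y]=Q^{-|y|},\qquad \mathbb P_x[Y\text{ begins with }y]=z^{\nu(x,y)}(Qs)^{-|y|}.\tag{7}$$
So for any event $\mathcal A$, list-decodability implies
$$L\,\mathbb P[\mathcal A]\ \ge\ \sum_{x\in C}\mathbb P[\nu(x,Y)=n,\ \mathcal A]\ =\ s^mz^{-n}\sum_{x\in C}\mathbb P_x[\nu(x,Y)=n,\ \mathcal A].\tag{8}$$
Under $\mathbb P_x$, the variable $\nu(x,Y)$ is binomial with mean $n+O(1)$, so it equals $n$ with probability $e^{-o(n)}$. Taking $\mathcal A$ to be the whole space and using (1) proves the first claim.

For the second claim, take $c$ from Lemma 2.4 and define
$$\phi(Y)=\sum_{D\subseteq[\ell]}(-1)^{\ell-|D|}\,(Qs)^{|\overline{c_D}|}\;\mathbb 1[Y\text{ begins with }\overline{c_D}].$$
This function depends only on the first $\ell$ symbols, and $|\phi|\le(2Qs)^\ell$. By (7), (4) and (3),
$$\mathbb E\,\phi=\sum_D(-1)^{\ell-|D|}s^{|\overline{c_D}|}=w(c)\le-(s-1).$$
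On the other hand, $z^{\nu(x,y)}=1+\sum_{k\ge1}(z^k-z^{k-1})\,\mathbb 1[x_1\cdots x_k\preceq y]$. Thus (7) and (3) give, for every infinite rooted $x$,
$$\mathbb E_x\,\phi=\sum_D(-1)^{\ell-|D|}z^{\nu(x,c_D)}=(z^\ell-z^{\ell-1})\,\mathbb 1[x_1\cdots x_\ell=c]\ \ge\ 0.$$

Take $M=\lfloor m/\ell\rfloor$ consecutive blocks of length $\ell$ from the start of $Y$. From each block subtract, modulo $q$, the letter that precedes it. Let $\Phi$ be the sum of $\phi$ over these shifted blocks. Conditioned on the past, a shifted block has law $\mathbb P$ under $\mathbb P$. Under $\mathbb P_x$, it has law $\mathbb P_{x'}$ for some rooted $x'$.

Let $\mathcal A=\{\Phi\ge-(s-1)M/2\}$. By the Azuma–Hoeffding inequality, both $\mathbb P[\mathcal A]$ and $1-\mathbb P_x[\mathcal A]$ are at most
$$\exp\left(-\frac{(s-1)^2M}{8(2Qs)^{2\ell}}\right).$$
Every probability on the right of (8) is therefore still $e^{-o(n)}$, while the left side shrinks by this factor. The second claim follows. ∎

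This proves part 2 of Theorem 1.1. Since $\sin^2\theta=1-s/4$, we have $\ell=O((\gamma-\gamma^*)^{-1/2})$ near $\gamma^*$. This gives the lower bound on the gap in part 3.

## 3 Inner Bounds via Non-Uniform Random Codes

We begin with the usual random coding step.

**Lemma 3.1.** *Suppose that, for infinitely many $n$, there is a random proper word $X$ of length $n$ from which each fixed word is reachable with probability at most $e^{-Rn+o(n)}$. Then for $0<\varepsilon<R$, there are proper $(\gamma,\delta,L)$-list-decodable codes of rate $R-\varepsilon$ with $L=\lceil2(1+\gamma)\ln q/\varepsilon\rceil$.*

*Proof.* Draw $\lceil e^{(R-\varepsilon)n}\rceil$ independent copies of $X$. A fixed word is reachable from $L+1$ of them with probability at most $e^{-(\varepsilon-o(1))(L+1)n}$. Take a union bound over the words of length at most $(1+\gamma)n$. When no such word exists, no codeword is repeated more than $L$ times, so removing duplicates preserves the rate. ∎

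### 3.1 Insertions up to the Threshold

Let $Z_k$ be the total weight of the rooted words of length $k$. Averaging (4) over a uniform rooted word of length $m$ gives
$$\sum_{k\le m}Z_k\Pr[\mathrm{Bin}(m,1/Q)\ge k]=s^m=\mathbb E\,z^{\mathrm{Bin}(m,1/Q)}\qquad(m\ge0).$$
This triangular system has the unique solution $Z_0=1$ and $Z_k=z^k-z^{k-1}$ for $k\ge1$.

Sample a rooted word $X$ of length $n$ with probability proportional to $|w(X)|$. For every word $y$,
$$\Pr[X\preceq y]\le\frac1{z^n-z^{n-1}}\sum_{u\preceq y}|w(u)|.\tag{9}$$

To control signs, put $\rho_j=w_j/w_{j-1}$ along a rooted word. If all earlier ratios are at least $2$, then (6) gives
$$\rho_j\ge\begin{cases}s-1-\dfrac{s}{\rho_{j-1}\rho_{j-2}}&\text{if the gap at }j\text{ is }3,\\[2mm] s-1-s/16&\text{otherwise.}\end{cases}\tag{10}$$
Indeed, gaps are at least $2$, and only odd gaps contribute a negative term.

*Proof of Theorem 1.1, part 1.* For $s\ge4$, both bounds in (10) are at least $3s/4-1\ge2$. By induction, all rooted words have positive weight. By (4) and (9), $\Pr[X\preceq y]=O(s^{(1+\gamma)n}z^{-n})$ whenever $|y|\le(1+\gamma)n$. Now apply (1), Lemma 3.1 and Theorem 2.5. ∎

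### 3.2 Insertions Just Past the Threshold

Let $s=4-\Delta$ with $0<\Delta\le\frac1{36}$, and let $h=\lfloor1/(2\sqrt\Delta)\rfloor$. Call a word *cyclic* if it is a prefix of $abcabc\cdots$ for distinct letters $a,b,c$. Call a proper word *tame* if it has no cyclic substring of length $h+1$.

**Lemma 3.2.** *Along a tame rooted word, every $\rho_j$ is at least $2$.*

*Proof.* Let $k_j$ be the number of consecutive positions with gap $3$ ending at $j$. These positions carry a cyclic word, so $k_j\le h$. We show by induction that $\rho_j\ge5/2$ if $k_j=0$, and that $\rho_j\ge2+(h-k_j)\Delta$ otherwise.

The first case is immediate from (10). In the second, put $d=(h-k_j+1)\Delta$, so that $\Delta\le d\le\sqrt\Delta/2$. We have $\rho_{j-1}\rho_{j-2}\ge(2+d)^2$: for $k_j=1$ the product is at least $5$, and for $k_j\ge2$ both factors are at least $2+d$. Therefore
$$\rho_j\ \ge\ s-1-\tfrac s4\left(1-d+\tfrac34d^2\right)\ \ge\ 2+d-\tfrac34\Delta-d^2\ \ge\ 2+d-\Delta.\qquad∎$$

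**Lemma 3.3.** *Let $\eta=24q^4(3/s)^h$, and suppose $t=1-12q\eta>0$. Then for every word $y$,*
$$\sum_{u\preceq y}|w(u)|\le\frac1{2\eta}\,(s/t)^{|y|}.$$

*Proof.* Let $\|\cdot\|$ denote the sum of the absolute values of the entries of a matrix. This norm is submultiplicative. Since $|w(u)|\le\|T_u\|$, it suffices to bound
$$G(m)=\max_{|y|=m}\sum_{u\preceq y}\|T_u\|.$$

Let $u$ be tame. After renaming letters, each nonzero column of $T_u$ is the last vector $\mathbf v_j$ of a tame rooted word. By (5) and Lemma 3.2, its $\ell_1$ norm is at most $\frac s{s-1}\sum_{p\le j}w_p\le3w_j$. Hence
$$\|T_u\|\le3\cdot\mathbf 1^\top T_u\mathbf 1.\tag{11}$$

A cyclic word $c$ of length $h$ is tame. Along a rooted cyclic word, the last term of (6) can be positive only when $j-g=0$, which happens at most once. Thus $w_h\le2\cdot3^h$, and $\|T_c\|\le6q\,3^h$. There are at most $q^3$ such words $c$.

Fix $y$ of length $m$, and let $E$ be the sum of $\|T_u\|$ over its proper subsequences that are not tame. Each of these has the form $u'cu''$ with $c$ cyclic of length $h$. For some $m_1+m_2=m-h$, the word $u'$ embeds in the first $m_1$ symbols of $y$, and $u''$ embeds in the last $m_2$. Consequently
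$$E\le6q^43^h\sum_{m_1+m_2=m-h}G(m_1)G(m_2).$$
By (11) and (2), the tame subsequences contribute at most $3(\mathbf 1^\top P_y\mathbf 1+E)\le3(qs^m+E)$. So $\sigma(m)=G(m)/s^m$ satisfies
$$\sigma(m)\le3q+\eta\sum_{m_1+m_2=m-h}\sigma(m_1)\sigma(m_2).$$
The partial sums $S_m=\sum_{k\le m}\sigma(k)t^k$ then obey $S_m\le\frac1{4\eta}+\eta S_{m-1}^2$, with $S_{-1}=0$. By induction $S_m\le\frac1{2\eta}$, which proves the lemma. ∎

*Proof of Theorem 1.1, part 3.* As $\gamma\downarrow\gamma^*$, we have $\Delta=\Theta(\gamma-\gamma^*)$ and $\eta=\exp(-\Omega(\Delta^{-1/2}))$. Lemmas 3.1 and 3.3, together with (9), give
$$R_q(\gamma,0)\ge U_Q(\gamma)+(1+\gamma)\ln(1-12q\eta).$$
The other direction was shown after Theorem 2.5. ∎

### 3.3 Positive Rate Throughout the Resilience Region

Fix $(\gamma,\delta)\notin\mathcal K_q$. The set $\mathcal K_q$ is closed, convex and closed upward, so a linear function with nonnegative coefficients strictly separates this point from it. After a small perturbation, the coefficients are proportional to $\lambda$ and $1-\lambda$ for some $0<\lambda<1$.

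The function $(1-\lambda)(1-\delta)-\lambda\gamma$ takes the values $\frac{A_k}{q(q-1)}$ at $\mathbf a_k$ and $\frac{B_k}{q(q-1)}$ at $\mathbf b_k$, where
$$A_k=k(k-1)\left(1-\tfrac{\lambda k}2\right),\qquad B_k=k(q-1)-\tfrac\lambda2k^2(2q-k-1).$$
Put $V=\max_{1\le k\le q}\max(A_k,B_k)\ge0$ and $v=\frac V{q(q-1)}$. By separation, the value of the function at our point is $v+3\varepsilon$ for some $\varepsilon>0$.

Define $\operatorname{adv}(x,y)=\operatorname{LCS}(x,y)-\lambda|y|$, where LCS is the length of a longest common subsequence. If $y$ is reachable from a word $x$ of length $n$, then
$$\operatorname{adv}(x,y)\ge(v+3\varepsilon)n.\tag{12}$$

The following inequality is proved in Appendix A.

**Lemma 3.4.** *For every $0<\lambda<1$, every probability vector $p$ on $\mathbb Z_q$, and all $\tau_{ab}\ge0$ indexed by unordered pairs of distinct letters,*
$$\Psi:=\sum_{\{a,b\}}\big[\min(\tau_{ab}p_a,1)+\min(\tau_{ab}p_b,1)-\lambda\tau_{ab}\big]\le V.$$

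For even $r$, an *$r$-block* on $\{a,b\}$ is $(ab)^{r/2}$ or $(ba)^{r/2}$. A *round* consists of one $r$-block for each pair of letters. An *$r$-word* is a concatenation of rounds.

Let $\Gamma=\lceil2q^2/(\lambda\varepsilon)\rceil$. For an integer $K$ chosen below, put $r_k=2\Gamma^{2k-1}$ for $1\le k\le K$, and $N=\binom q2r_K$.

**Lemma 3.5.** *For every word $y$, all but at most $4q/(\lambda\varepsilon)^2$ indices $k$ have the following property: every $r_k$-word $x$ of length $N$ satisfies $\operatorname{adv}(x,y)\le(v+\varepsilon)N$.*

*Proof.* We may assume $0<|y|\le N/\lambda$. For $0\le k\le K$, cut $y$ into *level-$k$ cells* of length $2\Gamma^{2k}$, the last possibly shorter. Let $p_k(t)$ be the vector of letter frequencies in the level-$k$ cell containing position $t$.

The partitions are nested. For uniform $t$, the sequence $p_K(t),\dots,p_0(t)$ is therefore a martingale, and $\sum_k\mathbb E_t\|p_{k-1}(t)-p_k(t)\|_2^2\le1$. By Cauchy–Schwarz, all but at most $4q/(\lambda\varepsilon)^2$ indices satisfy
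$$\sum_t\|p_{k-1}(t)-p_k(t)\|_1\le\lambda\varepsilon|y|/2\le\varepsilon N/2.$$
Fix such an index $k$, and write $r=r_k$.

An optimal alignment partitions $y$ into intervals $\mathcal I$, one for each block of $x$. A block on $\{a,b\}$ matches at most $r/2$ copies of each of its letters. The vector of letter counts of $\mathcal I$ differs from $\sum_{t\in\mathcal I}p_{k-1}(t)$ only through two partial cells, and so by at most $4r/\Gamma$ in $\ell_1$ norm. With $n^{\mathcal I}=\sum_{t\in\mathcal I}p_k(t)$, we obtain
$$\operatorname{adv}(x,y)\le\sum_{\text{blocks}}\Big[\min(n^{\mathcal I}_a,\tfrac r2)+\min(n^{\mathcal I}_b,\tfrac r2)-\lambda|\mathcal I|\Big]+\frac{\varepsilon N}2+\frac{4N}\Gamma.$$

If all intervals of a round lie in one level-$k$ cell, apply Lemma 3.4 with $\tau_{ab}=2|\mathcal I|/r$. That round contributes at most $rV/2$, which is $v$ times its length. There are at most $|y|/(r\Gamma)$ other rounds, and each contributes at most $r\binom q2$. The choice of $\Gamma$ finishes the proof. ∎

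*Proof of Theorem 1.2.* One direction is Theorem 2.1. For the other, let $n=MN$ and $X=X_1\cdots X_M$. Here $X_i$ is an $r_{k_i}$-word of length $N$, and the $k_i$ are independent and uniform in $\{1,\dots,K\}$. Start every block with a letter different from the preceding symbol, so that $X$ is proper.

Fix $y$ with $|y|\le(1+\gamma)n$, and suppose it is reachable from $X$. By (12), some partition $y=y^1\cdots y^M$ has $\sum_i\operatorname{adv}(X_i,y^i)\ge(v+3\varepsilon)n$. Round the cut points down to multiples of $\lceil\varepsilon N\rceil$. This loses at most $\varepsilon n$ matches, so at least $\varepsilon M$ pieces have advantage greater than $(v+\varepsilon)N$.

There are at most $2^{M+(1+\gamma)M/\varepsilon}$ rounded partitions. For each of them, Lemma 3.5 bounds the probability of having so many such pieces by
$$2^M\left(\frac{4q}{K\lambda^2\varepsilon^2}\right)^{\varepsilon M}.$$
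For a large enough constant $K$, the total is at most $e^{-M}$. Lemma 3.1 now gives $R_q(\gamma,\delta)\ge1/N>0$. ∎

## Appendix A. Proof of Lemma 3.4

Throughout this appendix, $T=2/\lambda$.

**Reduction to $T\le3q/2$.** At $T=3q/2$, the numbers $A_k$ increase for $k\le q$, and
$$T(A_q-B_k)=(q-k)\big[(T-q)(q-1)-k(q-1-k)\big]\ge0.$$
So $V=A_q$ there. For fixed $p$ and $\tau$, the quantity $T(A_q-\Psi)$ is nondecreasing in $T$, because the minima in $\Psi$ sum to at most $q(q-1)$. It therefore suffices to treat $T\le3q/2$.

**Structure of a maximizer.** For $p_a\ge p_b$, an optimal choice of $\tau_{ab}$ is $0$ if $p_a+p_b\le\lambda$, is $1/p_b$ if $p_b\ge\lambda$, and is $1/p_a$ otherwise. These values are bounded by $2/\lambda$, so a maximizer exists. Take one that uses these $\tau_{ab}$ and whose vector $p$ has the smallest support.

Replacing $\lambda$ by $\lambda\sum_ap_a$ makes $\Psi$ invariant under $(p,\tau)\mapsto(tp,\tau/t)$. Our point then maximizes over all nonzero nonnegative vectors $p$.

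Call a letter *heavy* if its mass is at least $\lambda$, and *light* if its mass lies in $(0,\lambda)$. Suppose a light letter $b$ had $\tau_{ab}p_b<1$ for all $a$. The objective would be affine in this letter's mass, from $0$ to slightly beyond $p_b$, and hence constant there. We could then remove $b$ from the support.

So every light $b$ has a partner $a$ with $\tau_{ab}p_b\ge1$. This forces $p_a\le p_b$ and $p_a+p_b>\lambda$. Consequently all light masses exceed $\lambda/2$, and the number of light letters is not $1$.

A pair of two heavy letters or of two light letters contributes at most $2-\frac\lambda2(\frac1{p_a}+\frac1{p_b})$. For light letters with $p_a\ge p_b$, the slack in this bound is $(\frac1{p_b}-\frac1{p_a})(p_b-\frac\lambda2)\ge0$. A heavy $a$ and a non-heavy $b$ contribute $1-(\lambda-p_b)/p_a$. All other pairs contribute $0$.

Let there be $i$ heavy letters of total mass $\alpha$, and $j$ light letters of total mass $\beta=1-\alpha$. Put $I=i/\alpha$ and $J=j/\beta$. Convexity of $1/x$ gives
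$$\Psi\le W:=i(q-1-i)-iIu+j(j-1)\left(1-\tfrac JT\right),\qquad u=\frac{2q-1-i-T}T,$$
where the terms of an empty class are omitted. If $j=0$ then $W=B_i$, and if $i=0$ then $W=A_j$. In the remaining case,
$$i\ge1,\quad j\ge2,\quad I\le\tfrac T2\le J\le T,\quad \alpha,\beta\ge\tfrac2T,\quad T\ge2i+j\ge4.$$

**Two comparison values.** Let $f(x)=x(x-1)(1-x/T)$. Then $A_k=f(k)$ and $B_k=f(T-k)+\frac{q-T}T\,k(T-2k)$. Put
$$V_1=f\left(\tfrac{2T-1}3\right)=f\left(\tfrac{2T+2}3\right)=\frac{4T^3-6T^2-6T+4}{27T}.$$
Since $f$ is log-concave on $(1,T)$, it is at least $V_1$ between these two points. Using $A_k$ with $k=\lceil\frac{2T-1}3\rceil\le q$ shows that
$$V\ge V_1.\tag{13}$$
If $T<q$, using $B_k$ with an integer $k\in[\frac{T-2}3,\frac{T+1}3]$ shows that
$$V\ge V_1+\frac{q-T}T\cdot\frac{(T+1)(T-2)}9.\tag{14}$$
We split $W$ in the same way:
$$W=W_0+\frac{q-T}T\,i(T-2I),\qquad W_0=i(T-1-i)\left(1-\tfrac IT\right)+j(j-1)\left(1-\tfrac JT\right).$$
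It remains to prove two items.

1. $W_0\le V_1$.
2. If $T<q$ and $W>B_i$, then $i(T-2I)\le(T+1)(T-2)/9$.

For $T\ge q$, Item 1 and (13) give $W\le V$. For $T<q$, either $W\le B_i$, or both items and (14) give $W\le V$.

**Proof of Item 1.** Let $F=V_1+\frac14$. For $x\ge0$ and $d=x-\frac{4T+1}6$,
$$T\big(F-f(x)\big)=d^2\left(x+\tfrac{T-2}3\right)-\tfrac d4+\tfrac18>0.$$
The first term of $W_0$ equals
$$\alpha^2f(T-I)+\alpha\beta(T-1)I\left(1-\tfrac IT\right)\le\alpha^2F+\alpha\beta\,\tfrac{T(T-1)}4.$$
The second term equals $\beta(\beta-\frac\alpha{J-1})f(J)\le\beta(\beta-\frac\alpha{T-1})F$. Therefore
$$W_0\le F-\alpha\beta\left[\tfrac{2T-1}{T-1}F-\tfrac{T(T-1)}4\right].$$

Suppose $T\ge6$. Since $F\ge\frac{2T(2T-3)}{27}$, the bracket is at least
$$T(T-1)\left[\tfrac5{108}-\tfrac2{27(T-1)^2}\right]\ge\tfrac{T(T-1)}{24}.$$
Also $\alpha\beta\ge2(T-2)/T^2$. Hence $F-W_0\ge\frac{(T-1)(T-2)}{12T}>\frac14$, as required.

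If $T<6$, then $i=1$ and $j\in\{2,3\}$. Cauchy–Schwarz gives
$$TW_0\le T\big(T-2+j(j-1)\big)-\big(\sqrt{T-2}+j\sqrt{j-1}\big)^2.$$
On $[4,6]$ we have $\sqrt{T-2}\ge T/3$. So $TW_0\le T^2-\frac73T-2$ for $j=2$, and $TW_0\le T^2+\frac13T-16$ for $j=3$. In these two cases, $27T(V_1-W_0)$ is at least
$$\left(T-\tfrac92\right)^2(4T+3)+3T-\tfrac{11}4\qquad\text{and}\qquad\left(T-\tfrac{11}2\right)^2(4T+11)+\tfrac{413}4-15T,$$
respectively. Both are positive on $[4,6]$.

**Proof of Item 2.** Put $\xi=I/T$, so that $i(T-2I)=\alpha T^2\xi(1-2\xi)$. Since $\alpha\le1-2/T$, this is at most $T(T-2)/8$, which suffices for $T\le8$.

Let $T>8$. From $q>T$ and $i\le T/2-1$, we get $u\ge\frac12$. The assumption $W>B_i$ then gives
$$\tfrac12\alpha\beta I^2\le i(I-i)u<j(j-1)\left(1-\tfrac JT\right)\le\beta\left(\beta-\tfrac1T\right)\tfrac4{27}T^2.$$
Hence $\alpha(1+\frac{27}8\xi^2)<1-\frac1T$. We also have $\xi(1-2\xi)\le\frac3{28}(1+\frac{27}8\xi^2)$, since the difference is a quadratic with discriminant $1-\frac{1587}{1568}<0$. Thus
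$$i(T-2I)\le\tfrac3{28}T(T-1)\le\tfrac19(T+1)(T-2),$$
where the last step uses $T(T-1)\ge56$. ∎
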